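# A Revenue Staircase for Differentially Private Pricing in Combinatorial Cloud Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial cloud auction can protect bids by choosing its unit prices with differential privacy. For $m$ types of virtual machines and ample supply, the mechanism DPCA of Ni et al. earns the optimal unit-price revenue up to an additive loss of order $m^2/\epsilon$. We determine how far this loss can be reduced if the provider settles for a fraction $c$ of the optimum. Fix the maximum request size and the maximum unit bid, the latter large enough in terms of $c$. If prices cannot exceed the maximum unit bid, the loss remains $\Theta(m^2/\epsilon)$ for every constant $0<c<1$. If prices are unrestricted, the optimal loss is a staircase: it is $\Theta(m^{1+1/C}/\epsilon)$ whenever $1/(C+1)<c<1/C$ for an integer $C\ge1$. Thus 51% of the optimum is asymptotically as costly as 99%, while 49% costs only $m^{3/2}/\epsilon$. Under $(\epsilon,\delta)$-privacy with $0<\delta\le\epsilon/m$ and ample supply, the exponents become $3/2$ and $1+1/(2C)$, up to logarithmic factors. The lower bounds apply to all private choices of unit prices. The matching mechanisms, like DPCA, take exponential time.

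## 1 Introduction

Cloud providers sell several types of virtual machines (VMs) to users who need them in bundles. A simple way to run such a market is to collect bids, announce one unit price per type, and charge each winner the price of his bundle. Since the prices are computed from the bids, announcing them can reveal what a user wants and how much he would pay.

Ni et al. [1] addressed this risk with DPCA, which draws the price vector from the exponential mechanism. Suppose that there are $m$ types, that a user requests at most $q$ instances of each, and that unit bids are at most $v$. With ample supply, DPCA falls short of the optimal revenue $OPT$ by $O(qvm^2\log v/\epsilon)$. One factor $m$ comes from the largest possible payment, and the other from the dimension of the price space. The guarantee is therefore informative only when the revenue *per type* grows linearly with the number of types.

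A provider with a smaller market might accept a constant fraction of $OPT$ in exchange for a smaller additive term. We ask for the least $L$ such that some private mechanism guarantees expected revenue $c\cdot OPT-L$. The answer depends on how high prices may be. Let them be at most $Rv$, where $1\le R\le\infty$; the mechanisms of [1] have $R=1$. For an integer $C\ge1$, put

$$\Lambda=\max\{m^{1/C},\ m/R\}. \tag{1}$$

Our contributions, for $0<\epsilon\le1$, are the following.

- **A lower bound.** Let $c>1/(C+1)$, and let $m$ and $v$ be large enough in terms of $c$ and $C$. Every $\epsilon$-private mechanism has $L=\Omega(qvm\Lambda/\epsilon)$. Every $(\epsilon,\delta)$-private mechanism with $\delta\le\epsilon/m$ has $L=\Omega(qvm\sqrt\Lambda/\epsilon)$. Neither bound assumes truthfulness, efficiency or scarce supply.
- **A matching mechanism for pure privacy.** For $c<1/C$ and arbitrary supplies, we obtain $L=O(qvm\Lambda\log\log v/\epsilon)$.
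- **A matching mechanism for approximate privacy.** For $c<1/C$ and ample supply, we obtain $L=\tilde O(qvm\sqrt{\min\{m,qv\Lambda\}}/\epsilon)$. For fixed $q$ and $v$, this meets the lower bound up to logarithmic factors.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 constructs the hard market, and Section 5 gives the two mechanisms. Section 6 compares the bounds, and Section 7 concludes.

## 2 Related Work

McSherry and Talwar [2] introduced the exponential mechanism, applied it to pricing, and observed that privacy implies approximate truthfulness. Ni et al. [1], the work closest to ours, applied it to bundles of VMs and proposed the faster variants DPCA-S and DPCA-M. They gave no lower bound. Balcan et al. [3] obtained additive guarantees for private pricing under a dispersion condition, and Huh [4] studied regret in private online item pricing. For jointly private packing, Huang and Zhu [5] showed that near-optimal welfare needs supply of order roughly $\sqrt m$. Approximation ratios under privacy have been studied for other combinatorial problems [6], [7]. We know of no earlier result that determines the trade-off between ratio and additive loss for private item pricing.

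Several of our tools are borrowed. Comparing a uniform price with the sum of the bids goes back to Guruswami et al. [8]. Balcan and Blum [9] priced a random subset of the items and gave the rest away. Grouping buyers into geometric size classes is standard; see, e.g., [10]. Our sparse prices are an instance of Maurey's sampling argument [11], and Blum et al. [12] used random projections for a similar purpose in private query release. Section 5.2 builds on private multiplicative weights [13], [14].

The lower bound uses group privacy as in packing arguments [15], and the fingerprinting method of Bun et al. [16]. In particular, Lemma 4 is a second-moment variant of the selection bound of Steinke and Ullman [17]. What is new is the multi-scale market, in which a private mechanism can profit from only one scale at a time, and the tight trade-off that follows from it.

## 3 Technical Preliminaries

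### 3.1 Cloud Auction Model

The provider has $K_i$ instances of type $i\in[m]$, and there are $n$ single-minded users. Let $\Pi=\{1,\dots,v\}$ with $v\ge3$. User $j$ reports a bundle $k_j\in\{0,\dots,q\}^m$ and a unit bid $b_j^i\in\Pi$ for each requested type. His total bid $B_j=\sum_i k_j^ib_j^i$ satisfies

$$\|k_j\|_1\le B_j\le v\|k_j\|_1\le mqv.$$

We write $\mathbf B$ for the profile of all reports. All other parameters are public.

At a price vector $\rho\in[0,\infty)^m$, user $j$ is a *candidate* if $\rho\cdot k_j\le B_j$. Winners are chosen among the candidates, and winner $j$ pays $\rho\cdot k_j$. Let $REV(\mathbf B,\rho)$ be the largest total payment of a set of candidates that fits the supplies, and let

$$OPT=\max_{\rho\in\Pi^m}REV(\mathbf B,\rho).$$

This is the benchmark of [1], namely the best revenue over prices and allocation orders. Supply is *ample* if $K_i\ge nq$ for every $i$. In that case all candidates can be served.

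When supply binds, our mechanism serves the best feasible set, because the random order used in [1] cannot compete with $OPT$. For example, let $q=1$ and all $K_i=K$. Let $K$ users request every type, let a far larger number request only type 1, and let all unit bids be $v$. At prices in $\Pi^m$, a random order earns at most $Kv$ with high probability, whereas $OPT=mKv$. So Lemma 3 of [1] does not hold in general, and we compare with DPCA only under ample supply.

### 3.2 Attack Model

The attacker sees the price vector and may know all reports but one. As in the privacy proof of [1], the protected output is the price vector, and both the bundle and the bids of a user are private. We make no privacy claim for the list of winners. Our lower bounds also apply to mechanisms that protect more than the prices.

### 3.3 Mechanism Design Concepts

**Definition 1 (Differential Privacy [18]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if
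$$\Pr[\mathcal M(\mathbf B)\in E]\le e^\epsilon\Pr[\mathcal M(\mathbf B')\in E]+\delta$$
for all events $E$ and all profiles $\mathbf B,\mathbf B'$ that differ in one report. It is $\epsilon$-private if this holds with $\delta=0$.

**Definition 2 (Ceiling and Guarantee).** A mechanism has *ceiling* $R\in[1,\infty]$ if it outputs nonnegative real prices that are at most $Rv$. It has *guarantee* $(c,L)$ if $\mathbb E[REV(\mathbf B,\mathcal M(\mathbf B))]\ge c\cdot OPT-L$ for every $n$ and every $\mathbf B$.

**Definition 3 ($\gamma$-truthfulness).** A mechanism is $\gamma$-truthful if no misreport raises a user's expected utility by more than $\gamma$.

Throughout, $0<\epsilon\le1$. Hidden constants depend only on $c$ and $C$, and a tilde also hides powers of $\log(mqv/\delta)$.

**Lemma 1 (Exponential Mechanism [2]).** *Let $Q$ be a score on a finite set $\mathcal P$ that changes by at most $\Delta$ when one report changes. Sampling with probability proportional to $\exp(\epsilon Q/(2\Delta))$ is $\epsilon$-private, and the expected score is at least $\max Q-(2\Delta/\epsilon)\ln|\mathcal P|$.*

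The bound on the expectation holds because the entropy of the sample is at least $\frac{\epsilon}{2\Delta}(\max Q-\mathbb EQ)$ and at most $\ln|\mathcal P|$.

**Lemma 2 (Composition; from [18, Theorem 3.20]).** *Let $0<\delta\le1/2$. An adaptive composition of $k$ mechanisms, each $\epsilon/\sqrt{8k\ln(1/\delta)}$-private, is $(\epsilon,\delta)$-private.*

## 4 A Hard Market for Private Pricing

In this section we fix an integer $C\ge1$ and a number $c\in(1/(C+1),1]$, and we put $D=C+1$.

### 4.1 Design Rationales

The market has $D$ levels of users, each worth the same revenue. Higher levels want larger bundles and bid less per instance. Each level has secret preferences among the types. A provider who knows these preferences can charge each level on types that the other levels rarely request, and so collects from all $D$ levels.

Now consider a private provider with unrestricted prices. To collect from a low level, he must spread his prices over many small bundles. Those prices drive away the higher levels unless they avoid the types that the higher levels want. Privacy prevents a well-spread price vector from avoiding those types, so each part of the market yields revenue from only one level. Fitting $C+1$ bundle sizes between $1$ and $m$ leaves a ratio of about $m^{1/C}$ between consecutive sizes, which gives the first term of (1). A price ceiling forces prices to be spread even when all bundles are large, which gives the second term.

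### 4.2 Detailed Design

**(1) Constants.** Since $cD>1$, we can choose $\eta<1/(4D)$, with $1/\eta$ a positive integer, such that

$$\kappa:=cD(1-3\eta)-(1+\eta)\Big(2D\eta+\frac1{1-D\eta}\Big)>0. \tag{2}$$

Set
$$\theta=4/\eta^2,\qquad \tau=\frac{\eta^2}{2D\theta^C},\qquad a=\lceil\tau^{-D}\ln(1/\eta)\rceil,\qquad v_0=\frac{2a\theta^C}{\eta^2}.$$

Assume $v\ge v_0$. Let $y$ be the largest multiple of $1/\eta$ with $y\theta^C\le v$, and put $y_r=y\theta^{C-r}$ for $r=0,\dots,C$. Then $y\ge2a/\eta^2$, and

$$v/2\le y_0\le v,\qquad a+D\tau y_0\le\eta^2y\le\eta^2y_r. \tag{3}$$

**(2) Blocks.** Assume $m\ge a$. Let $N=\lfloor(m/a)^{1/C}\rfloor$ and $M=N^C$, so that $M=\Theta(m)$. Split the first $aM$ types into $M$ *cells* of $a$ types each. No other type will be requested. For each level $r=0,\dots,C$, partition the cells into *blocks* of $s_r$ consecutive cells, as follows.

- *Case I: $m^{1/C}\ge m/R$.* Put $s_r=N^r$ and $S=\eta N$.
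- *Case II: $m^{1/C}<m/R$.* Put $s_r=M$ for all $r$, and $S=\eta My/(Rv)$.

The partitions are nested. Blocks of different levels count as distinct even if they contain the same types. In both cases $S=\Theta(\Lambda)$ and $S\le\Lambda\le m$. Since $\Lambda\ge m^{1/C}$, there is an $m_0$, depending only on $c$ and $C$, such that $m\ge m_0$ implies $S\ge(200\theta^C/\eta)^2$. We assume $m\ge m_0$.

**(3) Users.** For pure and approximate privacy respectively, let

$$\ell=\Big\lfloor\frac{\eta S}{200\,\theta^C\epsilon}\Big\rfloor\qquad\text{or}\qquad\ell=\Big\lfloor\frac{\eta\sqrt S}{200\,\theta^C\epsilon}\Big\rfloor. \tag{4}$$

In either case $\ell\ge1$. For every level $r$ and type $i$, draw $p_{r,i}$ independently and uniformly from $[0,1]$.

Each level-$r$ block $G$ has $n_r=\ell\theta^r$ users. Given the $p_{r,i}$, each of them independently draws a vector $X\in\{0,1\}^G$ with independent coordinates of means $p_{r,i}$. He requests the bundle $qX$, with total bid

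$$q\min\{V_r,\ v\|X\|_1\},\qquad\text{where } V_r=(1+\eta)s_ry_r.$$

The minimum is an integer between $\|X\|_1$ and $v\|X\|_1$, because $\|X\|_1\le as_r\le V_r$. It can therefore be split into unit bids in $\Pi$, and we do so by a fixed rule. Within a block, a user's report is thus a function of his vector $X$ alone.

Supply is ample. Put $W=q\ell My_0$. For every level $r$,

$$(M/s_r)\cdot n_r\cdot qs_ry_r=W. \tag{5}$$

### 4.3 Analysis

We first show that the optimum collects from all levels.

**Lemma 3.** $\mathbb E[OPT]\ge(1-3\eta)DW$.

*Proof.* Call type $i$ *$r$-pure* if $p_{r,i}\ge1-\tau$ and $p_{r',i}\le\tau$ for all $r'\ne r$. A type is pure for at most one level. A given cell contains an $r$-pure type with probability $1-(1-\tau^D)^a\ge1-\eta$. For each cell and each $r$, give price $y_r$ to the first $r$-pure type of the cell, if there is one. Give price 1 to all other types. This vector lies in $\Pi^m$.

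Write the price of a level-$r$ user's bundle as $q(P'+P'')$, where $P'$ comes from the types priced for level $r$. Then $P'\le s_ry_r$ always, and
$$\mathbb EP'\ge(1-\eta)(1-\tau)s_ry_r\ge(1-2\eta)s_ry_r.$$

By (3), $\mathbb EP''\le s_r(a+D\tau y_0)\le\eta^2s_ry_r$. Hence $P''\le\eta s_ry_r$ except with probability at most $\eta$. When this inequality holds, $P'+P''\le V_r$. Since also $P'+P''\le v\|X\|_1$, the user is then a candidate. His expected payment is therefore at least
$$q(\mathbb EP'-\eta s_ry_r)\ge(1-3\eta)qs_ry_r.$$
Summing over users with (5) proves the lemma. ∎

The next lemma says that a private, well-spread weight vector cannot avoid the users' requests.

**Lemma 4.** *Let $p$ be uniform on $[0,1]^d$. Given $p$, let $X_1,\dots,X_t\in\{0,1\}^d$ be independent, each with independent coordinates of means $p_i$. Suppose that an $(\epsilon,\delta)$-private algorithm maps $(X_1,\dots,X_t)$ to a vector $w\ge0$ with $\|w\|_1\le1$ and $\|w\|_\infty\le1/S$. Then for every $j$,*

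$$\Pr\big[\|w\|_1=1,\ w\cdot X_j\le\tfrac14\big]\le
\begin{cases}55(1+\epsilon t)/S&\text{if }\delta=0,\\[2pt] 55\big((1+\epsilon^2t^2)/S+t\delta\big)&\text{for every }\delta.\end{cases}$$

*Proof.* Put $Z=\sum_iw_i(p_i-\frac12)$ and $\psi=(\mathbb EZ^2)^{1/2}$. Note that $|Z|\le1/2$ and $\|w\|_2^2\le1/S$.

Let $X'$ be a fresh sample given $p$, and let $w'$ be the output when $X'$ replaces $X_j$ in the input. Then $(p,w',X_j)$ has the same law as $(p,w,X')$. Privacy therefore gives, for every event $E$,

$$\Pr[(p,w,X_j)\in E]\le e^\epsilon\Pr[(p,w,X')\in E]+\delta, \tag{6}$$

and the same inequality with $X_j$ and $X'$ exchanged.

The sum $\sum_iw_i(X_i'-\frac12)$ has second moment at most $\psi^2+1/(4S)$. Its absolute value is at least $1/4$ whenever $\|w\|_1=1$ and $w\cdot X'\le1/4$. By (6), Markov's inequality and $16e<44$, the probability in the lemma is at most

$$44\Big(\psi^2+\frac1{4S}\Big)+\delta. \tag{7}$$

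It remains to bound $\psi^2$.

*Pure privacy.* On any input, the law of $w$ is at most $e^{\epsilon t}$ times its law on one fixed input. The output on that fixed input is independent of $p$. Hoeffding's inequality thus gives
$$\Pr[Z^2\ge u]\le\min\{1,\ 2e^{\epsilon t-2Su}\}.$$
Integrating over $u\ge0$ yields $\psi^2\le(\epsilon t+\ln2+1)/(2S)\le(1+\epsilon t)/S$. Substituting in (7) proves the first bound.

*Approximate privacy.* Fix an input and an output $w$, and let $t_i$ be the number of ones in coordinate $i$. The likelihood of the input is $\lambda(p)=\prod_ip_i^{t_i}(1-p_i)^{t-t_i}$, and

$$\frac{\partial}{\partial p_i}\big[w_iZ\,p_i(1-p_i)\lambda\big]=\big[w_i^2p_i(1-p_i)+w_iZ(t_i-tp_i)+w_iZ(1-2p_i)\big]\lambda.$$

The left side integrates to zero over $[0,1]^d$. Given the input, $w$ is independent of $p$. We may therefore average over $w$, sum over inputs, and sum over $i$, obtaining

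$$2\psi^2=\mathbb E\sum_iw_i^2p_i(1-p_i)+\sum_{j=1}^t\mathbb EY_j,\qquad Y_j=Z\,\big(w\cdot(X_j-p)\big). \tag{8}$$

Let $Y'=Z\,(w\cdot(X'-p))$. Then $\mathbb EY'=0$, and $\mathbb E|Y'|\le\psi/(2\sqrt S)$ by the Cauchy–Schwarz inequality. Both $|Y_j|$ and $|Y'|$ are at most $1/2$. Integrating the two versions of (6) over the tails of the positive and negative parts gives
$$\mathbb EY_j^+\le\tfrac12e^\epsilon\,\mathbb E|Y'|+\tfrac\delta2,\qquad \mathbb EY_j^-\ge\tfrac12e^{-\epsilon}\,\mathbb E|Y'|-\tfrac\delta2.$$
Since $\sinh\epsilon\le2\epsilon$, we get $\mathbb EY_j\le\epsilon\psi/\sqrt S+\delta$. Now (8) implies
$$2\psi^2\le\frac1{4S}+\frac{\epsilon t\psi}{\sqrt S}+t\delta\le\frac{1+\epsilon^2t^2}{4S}+\psi^2+t\delta.$$
Thus $\psi^2\le(1+\epsilon^2t^2)/(4S)+t\delta$, and (7) proves the second bound. ∎

We can now show that a private mechanism earns about the value of one level.

**Lemma 5.** *Let $\mathcal M$ have ceiling $R$. Suppose that it is $\epsilon$-private, or $(\epsilon,\delta)$-private with $\delta\le\epsilon/m$, and choose $\ell$ accordingly in (4). Its expected revenue on the random market is at most*
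$$(1+\eta)\Big(2D\eta+\frac1{1-D\eta}\Big)W.$$

*Proof.* Let $\rho$ be the output, and write $\rho(G)$ for the sum of the prices of the types in $G$. Call a level-$r$ block $G$

- *charged* if $\rho(G)\ge\eta V_r$;
- *crowded* if, for some $r'<r$, at least an $\eta$ fraction of the level-$r'$ blocks inside $G$ are charged.

Both properties depend only on $\rho$. We claim that for each block $G$ and each of its users,

$$\Pr[G\text{ is crowded and the user is a candidate}]\le\eta. \tag{9}$$

Let $r$ be the level of $G$. If $G$ is not crowded, put $w=0$. Otherwise take the least $r'$ that witnesses crowding, and let $H_1,\dots,H_g$ be the charged level-$r'$ blocks inside $G$. Thus $g\ge\eta s_r/s_{r'}$. Put
$$w=\frac1g\sum_{u=1}^g\frac{\rho|_{H_u}}{\rho(H_u)},$$
where $\rho|_H$ agrees with $\rho$ on $H$ and is zero elsewhere. Then $\|w\|_1=1$. In Case I, $\|w\|_\infty\le1/g\le1/S$. In Case II, $\|w\|_\infty\le Rv/(\eta V_{r'})\le1/S$.

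Moreover, $\rho\ge g\eta V_{r'}w$ coordinatewise, and
$$g\eta V_{r'}\ge\eta^2(1+\eta)s_ry_{r'}\ge\eta^2\theta V_r=4V_r.$$
A candidate in $G$ has $\rho\cdot X\le V_r$. If $G$ is crowded, he therefore has $w\cdot X\le1/4$.

The reports of the users of all other blocks are independent of $(p_{r,i})_{i\in G}$ and of the vectors drawn by the users of $G$. Treating those reports as internal randomness, $w$ is a private function of the $t=n_r\le\ell\theta^C$ vectors of $G$. So Lemma 4 applies. We have $1/S\le\eta/200$. In the pure case, (4) gives $\epsilon t/S\le\eta/200$. In the approximate case, it gives $\epsilon^2t^2/S\le\eta/200$ and $t\delta\le\eta/200$. This proves (9).

We now add up the revenue. A level-$r$ winner pays at most $qV_r$. By (5), these caps sum to $(1+\eta)W$ over a level, and to $(1+\eta)Ws_r/M$ over a level-$r$ block.

- A user of an uncharged block pays at most $\eta qV_r$. These blocks contribute at most $D\eta(1+\eta)W$.
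- By (9), crowded blocks contribute at most $D\eta(1+\eta)W$ in expectation.
- Consider a charged, uncrowded block of level $r$. For at least $(1-D\eta)s_r$ of its cells, $r$ is the lowest level at which the cell lies in a charged block. These sets of cells are disjoint for different blocks. Hence the sizes $s_r$ of all such blocks sum to at most $M/(1-D\eta)$, and the blocks contribute at most $(1+\eta)W/(1-D\eta)$.

The three contributions give the stated bound. ∎

**Theorem 1.** *Let $C\ge1$ be an integer and $1/(C+1)<c\le1$. There are $m_0$ and $v_0$, depending only on $c$ and $C$, such that the following holds for all $m\ge m_0$, $v\ge v_0$, $q\ge1$ and $R\in[1,\infty]$. Suppose that a mechanism with ceiling $R$ has guarantee $(c,L)$ under ample supply.*

1. *If it is $\epsilon$-private, then $L=\Omega(qvm\Lambda/\epsilon)$.*
2. *If it is $(\epsilon,\delta)$-private with $\delta\le\epsilon/m$, then $L=\Omega(qvm\sqrt\Lambda/\epsilon)$.*

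*Proof.* Average the guarantee over the random market. Lemmas 3 and 5 and equation (2) give $L\ge\kappa W=\kappa q\ell My_0$. Here $M=\Omega(m)$ and $y_0\ge v/2$. By (4), $\ell=\Omega(\Lambda/\epsilon)$ in the first case and $\ell=\Omega(\sqrt\Lambda/\epsilon)$ in the second. ∎

In the hard market, total demand for each type is at most $2q\ell\theta^C\le q\Lambda/\epsilon$. The theorem therefore also holds for any fixed supplies with $K_i\ge q\Lambda/\epsilon$ for all $i$.

## 5 Mechanisms Attaining the Bound

We now show that the exponents in Theorem 1 cannot be increased. In this section we fix an integer $C\ge1$ and a number $0<c<1/C$, and we put $\alpha=(1-cC)/6$.

### 5.1 Sampled Pricing Auction (SPA)

Users with small total bids have little influence on revenue, so a large price space is affordable for them. Users with large total bids have more influence, but their payments can be collected on a small sample of the types. SPA serves one of $C$ ranges of total bids and chooses the sample size to suit that range.

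#### 5.1.1 Design Details

Let $\Gamma$ consist of the numbers $v(1-\alpha)^u$, $u=0,1,\dots$, that are at least $(1-\alpha)^3$. Then $|\Gamma|\le4+(\ln v)/\alpha$. For $A\subseteq[m]$ and $0<\pi\le1$, define
$$\mathcal P(A,\pi)=\{\rho:\ \pi\rho_i\in\Gamma\text{ for }i\in A,\ \ \rho_i=0\text{ for }i\notin A\}.$$

For $h=1,\dots,C$, put
$$U_h=qv\,m^{h/C},\qquad\pi_h=\min\{1,\ \alpha^{-3}\Lambda m^{-h/C}\}.$$
*Window* 1 consists of the users with $B_j\le U_1$. For $h\ge2$, window $h$ consists of those with $U_{h-1}<B_j\le U_h$. From (1),

$$\pi_1=1,\qquad\pi_h\ge1/R,\qquad\pi_hU_h\le\alpha^{-3}qv\Lambda. \tag{10}$$

**(1) Sampling.** Choose $h$ uniformly. Put each type in $A$ independently with probability $\pi_h$.

**(2) Price Selection.** Apply the exponential mechanism on $\mathcal P(A,\pi_h)$ with $\Delta=U_h$. The score is $REV$ computed on the users of window $h$ only.

**(3) Winner Computation.** Among all candidates, serve a feasible set with the largest total payment.

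#### 5.1.2 Analysis

**Theorem 2.** *SPA is $\epsilon$-private and has ceiling $R$. Under ample supply it is $\epsilon mqv$-truthful.*

*Proof.* The pair $(h,A)$ is independent of the reports. Whatever a user reports, the score lies between the score without him and that score plus $U_h$. So Lemma 1 gives privacy. By (10), all prices are at most $v/\pi_h\le Rv$.

Under ample supply and at fixed prices, a truthful user obtains utility $\max\{0,B_j-\rho\cdot k_j\}\in[0,mqv]$. No report does better at those prices, since a bundle that contains $k_j$ costs at least $\rho\cdot k_j$ and any other bundle is worthless to him. If the prices are $(\epsilon,\delta)$-private, a misreport raises the expectation of this bounded function by at most $(\epsilon+\delta)mqv$. This is the argument of [1], [2], and here $\delta=0$. ∎

Fix an optimal $\rho^*\in\Pi^m$ and an optimal set of winners. Let $OPT_h$ be the total payment of those winners who lie in window $h$, so that $\sum_hOPT_h=OPT$. Round each $(1-\alpha)^2\rho_i^*$ down to an element $\sigma_i\in\Gamma$. Then
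$$(1-\alpha)^3\rho_i^*\le\sigma_i\le(1-\alpha)^2\rho_i^*.$$
Let $\tilde\rho\in\mathcal P(A,\pi_h)$ have entries $\sigma_i/\pi_h$ on $A$.

**Lemma 6.** *Fix $h$, and let user $j$ in window $h$ be a candidate at $\rho^*$. With $\tilde P=\tilde\rho\cdot k_j$,*
$$\mathbb E_A\big[\tilde P\cdot\mathbf 1\{\tilde P\le(1-\alpha)B_j\}\big]\ge(1-5\alpha)\,\rho^*\cdot k_j.$$

*Proof.* Put $P=\sigma\cdot k_j=\mathbb E\tilde P$ and $B'=(1-\alpha)B_j$. Then $P\le(1-\alpha)B'$. If $\pi_h=1$, then $\tilde P=P$ and the claim follows.

Otherwise $h\ge2$, and $\pi_h\ge\alpha^{-3}m^{-(h-1)/C}\ge qv/(\alpha^3B_j)$. Each term $\sigma_ik_j^i$ is at most $qv$, so
$$\operatorname{Var}\tilde P\le qvP/\pi_h\le\alpha^3B_jP.$$
Every $z>B'$ satisfies $z-P\ge\alpha z$, and hence $z\le(z-P)^2/(\alpha^2B')$. It follows that
$$\mathbb E[\tilde P\cdot\mathbf 1\{\tilde P>B'\}]\le\frac{\alpha P}{1-\alpha}\le2\alpha P.$$
The lemma follows from $(1-2\alpha)(1-\alpha)^3\ge1-5\alpha$. ∎

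**Theorem 3.** *For $0<c<1/C$ and arbitrary supplies, SPA has guarantee $(c,L)$ with*
$$L=\frac{2qvm\Lambda\ln|\Gamma|}{\alpha^3\epsilon}=O\Big(\frac{qvm\Lambda\log\log v}{\epsilon}\Big).$$

*Proof.* Fix $h$. The optimal winners in window $h$ who remain candidates at $\tilde\rho$ form a feasible set. By Lemma 6, the expected maximum score is at least $(1-5\alpha)OPT_h$. By Lemma 1 and (10), price selection loses at most
$$\frac{2U_h}{\epsilon}\,\mathbb E|A|\,\ln|\Gamma|=\frac{2U_h\pi_hm\ln|\Gamma|}{\epsilon}\le L$$
in expectation. The final revenue is at least the selected score. Averaging over $h$ gives at least $(1-5\alpha)OPT/C-L\ge c\cdot OPT-L$. ∎

SPA evaluates $|\Gamma|^{|A|}$ scores, which is exponential in $m$ when $h=1$. If supply binds, each score is an integer packing problem.

### 5.2 SPA-A

SPA-A is the variant for approximate privacy. Here supply is ample and $0<\delta\le1/2$. The mechanism privately estimates a smoothed revenue function and then maximizes the estimate. It samples the types a second time to find prices at which the current estimate is poor.

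#### 5.2.1 Design Details

Put
$$\beta=\frac{\alpha}{50(1+\ln v)},\qquad s=\min\Big\{m,\Big\lceil\frac{qv\Lambda}{\alpha^3\beta}\Big\rceil\Big\},\qquad J=1+\lceil\log_2(mqv)\rceil,$$
$$T=\lceil\beta^{-2}(s+1)\ln(2mqv)\rceil,\qquad\epsilon_0=\frac{\epsilon}{\sqrt{8J(T+1)\ln(1/\delta)}}.$$

The *smoothed payment* of a pair $(k,B)$ is
$$f_\rho(k,B)=\max\{0,\ \min\{\rho\cdot k,\ (B-\rho\cdot k)/\alpha\}\}.$$
It never exceeds the true payment, and it equals $\rho\cdot k$ when $\rho\cdot k\le(1-\alpha)B$. It is $(1/\alpha)$-Lipschitz in $\rho\cdot k$. For a distribution $\mu$ on pairs, $\mu(f)$ denotes the mean of $f$.

**(1) Sampling.** Draw $h$ and $A$ as in SPA, and write $\pi=\pi_h$. Keep the users of window $h$ who have a positive total bid and request at most $s$ types of $A$. Give each kept user the record $x_j=(k_j|_A,B_j)$.

**(2) Revenue Estimation.** For $V=1,2,4,\dots,2^{J-1}$, *class* $V$ consists of the kept users with $V/2<B_j\le V$. Let $n_V$ be their number, and let $F_V(\rho)$ be the sum of their values $f_\rho(x_j)$.

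Let $\mathcal X_V$ be the set of pairs $(k,B)$ in which $k\in\{0,\dots,q\}^A$ has at most $s$ nonzero entries and $B\in(V/2,V]$ is an integer. Then $|\mathcal X_V|\le(2mqv)^{s+1}$. For each class, proceed as follows.

*(a) Initialization.* Let $\hat n=\max\{0,n_V+\mathrm{Lap}(1/\epsilon_0)\}$. Let $\mu_1$ be uniform on $\mathcal X_V$, and put $\pi'=\min\{1,\ qv/(\pi\alpha^2\beta^2V)\}$.

*(b) Updates.* For $t=1,\dots,T$, form $A_t$ by keeping each type of $A$ independently with probability $\pi'$. Select $(\xi_t,\rho_t)\in\{\pm1\}\times\mathcal P(A_t,\pi\pi')$ by the exponential mechanism with budget $\epsilon_0$, sensitivity $V$ and score
$$Q_t(\xi,\rho)=\xi\big(F_V(\rho)-\hat n\,\mu_t(f_\rho)\big).$$
Then set $\mu_{t+1}(x)\propto\mu_t(x)\exp(\beta\xi_tf_{\rho_t}(x)/V)$.

*(c) Estimate.* Put $\hat F_V(\rho)=\frac{\hat n}{T}\sum_{t=1}^T\mu_t(f_\rho)$.

**(3) Price Selection and Winner Computation.** Output a maximizer of $\sum_V\hat F_V$ over $\mathcal P(A,\pi)$, and serve all candidates.

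#### 5.2.2 Analysis

**Theorem 4.** *SPA-A is $(\epsilon,\delta)$-private and has ceiling $R$. Under ample supply it is $(\epsilon+\delta)mqv$-truthful.*

*Proof.* Changing one report changes $n_V$ by at most 1 and $F_V(\rho)$ by at most $V$. The prices thus depend on the reports only through $J(T+1)$ steps, each of them $\epsilon_0$-private. Lemma 2 gives privacy. The other claims follow as in Theorem 2. ∎

**Lemma 7.** *For fixed $h$, $A$ and $V$,*
$$\mathbb E\max_{\rho\in\mathcal P(A,\pi)}|F_V(\rho)-\hat F_V(\rho)|\le6\beta Vn_V+\frac{2V}{\epsilon_0}\big(2+\pi'|A|\ln|\Gamma|\big).$$

*Proof.* For $\rho\in\mathcal P(A,\pi)$, let $\rho'\in\mathcal P(A_t,\pi\pi')$ equal $\rho/\pi'$ on $A_t$. We first show that every $x=(k,B)\in\mathcal X_V$ satisfies

$$\mathbb E_{A_t}|f_{\rho'}(x)-f_\rho(x)|\le2\beta V. \tag{11}$$

This is trivial if $\pi'=1$. Otherwise $\rho'\cdot k$ has mean $P=\rho\cdot k$ and variance at most $qvP/(\pi\pi')=\alpha^2\beta^2VP$.

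- If $P\le2V$, the Lipschitz property bounds the left side of (11) by $\sqrt2\beta V$.
- If $P>2V$, then $f_\rho(x)=0$. The value $f_{\rho'}(x)$ is at most $V$, and it vanishes unless $\rho'\cdot k<P/2$. By Chebyshev's inequality, that event has probability at most $2\alpha^2\beta^2$.

This proves (11).

Let $e_t=\max_{\rho\in\mathcal P(A,\pi)}|F_V(\rho)-\hat n\mu_t(f_\rho)|$. Condition on $\hat n$ and the earlier rounds, and apply (11) to a vector attaining $e_t$. The expected best score in round $t$ is then at least $e_t-2\beta V(n_V+\hat n)$. By Lemma 1, the conditional expectation of the selected score satisfies

$$\mathbb E\,Q_t(\xi_t,\rho_t)\ge e_t-2\beta V(n_V+\hat n)-\frac{2V}{\epsilon_0}\big(1+\pi'|A|\ln|\Gamma|\big). \tag{12}$$

For an upper bound on the scores, put $z_t=\xi_tf_{\rho_t}/V$, which takes values in $[-1,1]$. Then $\ln\mu_t(e^{\beta z_t})\le\beta\mu_t(z_t)+\beta^2$. Expanding the inequality $\ln\mu_{T+1}(x)\le0$ gives, for every $x\in\mathcal X_V$,
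$$\sum_t\big(z_t(x)-\mu_t(z_t)\big)\le\frac{\ln|\mathcal X_V|}{\beta}+\beta T\le2\beta T.$$
Summing over the records of the class yields

$$\frac1T\sum_tQ_t(\xi_t,\rho_t)\le2\beta Vn_V+V|\hat n-n_V|. \tag{13}$$

Finally, $\max_\rho|F_V-\hat F_V|\le\frac1T\sum_te_t$ and $\mathbb E|\hat n-n_V|\le1/\epsilon_0$. Combining these with (12), (13) and $2\beta\le1$ proves the lemma. ∎

**Theorem 5.** *For $0<c<1/C$, $0<\delta\le1/2$ and ample supply, SPA-A has guarantee $(c,L)$ with*
$$L=\tilde O\Big(\frac{qvm\sqrt{\min\{m,qv\Lambda\}}}{\epsilon}\Big).$$

*Proof.* Fix $h$, and let $\mathcal B_h$ be the sum of the total bids in window $h$. We have
$$\sum_VVn_V\le2\mathcal B_h,\qquad V\le2mqv,\qquad V\pi'\,\mathbb E|A|\le\frac{qvm}{\alpha^2\beta^2}.$$
By Lemma 7, the expected maximum error of $\sum_V\hat F_V$ is therefore at most $12\beta\mathcal B_h+\mathcal E$, where
$$\mathcal E=O\Big(\frac{Jqvm\ln|\Gamma|}{\beta^2\epsilon_0}\Big)=\tilde O\Big(\frac{qvm\sqrt s}{\epsilon}\Big).$$

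A user in window $h$ requests at most $B_j\le U_h$ types. By (10) and Markov's inequality, he requests more than $s$ types of $A$ with probability at most $\beta$. Since his smoothed payment is at most $B_j$, Lemma 6 gives
$$\mathbb E\sum_VF_V(\tilde\rho)\ge(1-5\alpha)OPT_h-\beta\mathcal B_h.$$
True revenue is at least $\sum_VF_V$, and maximizing the estimate loses at most twice its maximum error. Averaging over $h$, we obtain

$$\mathbb E[REV]\ge\frac1C\Big((1-5\alpha)OPT-25\beta\sum_jB_j\Big)-2\mathcal E. \tag{14}$$

It remains to bound the sum of the bids. For a user with a nonempty bundle, let $\bar b_j=B_j/\|k_j\|_1\in[1,v]$. Let $d(z)$ be the number of instances sold when every type has price $z\in\Pi$. Then $d(z)\le OPT/z$, so

$$\frac12\sum_jB_j\le\sum_j\lfloor\bar b_j\rfloor\,\|k_j\|_1=\sum_{z=1}^vd(z)\le(1+\ln v)\,OPT. \tag{15}$$

Hence $25\beta\sum_jB_j\le\alpha\,OPT$. Since $(1-6\alpha)/C=c$, inequality (14) gives the theorem with $L=2\mathcal E$. ∎

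Like SPA, this mechanism takes time exponential in $m$.

## 6 Performance Comparison

The comparison in this section is analytical. Theorems 1–5 together give the following statement.

**Corollary 1.** *Let $C\ge1$ be an integer and $1/(C+1)<c<1/C$. Fix $q\ge1$ and $v\ge v_0$, and let $m\ge m_0$. Under ample supply, the least loss $L$ of a mechanism with ceiling $R$ and guarantee $(c,L)$ is*

- *$\Theta(m\Lambda/\epsilon)$ under $\epsilon$-privacy;*
- *$\tilde\Theta(m\sqrt\Lambda/\epsilon)$ under $(\epsilon,\delta)$-privacy with $0<\delta\le\epsilon/m$.*

*Here the hidden constants may also depend on $q$ and $v$.*

The table lists the order of $\epsilon L$, omitting logarithmic factors for approximate privacy.

| Fraction $c$ | $R=1$, pure | $R=1$, approximate | $R=\infty$, pure | $R=\infty$, approximate |
|---|---|---|---|---|
| $(1/2,\,1)$ | $m^2$ | $m^{3/2}$ | $m^2$ | $m^{3/2}$ |
| $(1/3,\,1/2)$ | $m^2$ | $m^{3/2}$ | $m^{3/2}$ | $m^{5/4}$ |
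| $(1/4,\,1/3)$ | $m^2$ | $m^{3/2}$ | $m^{4/3}$ | $m^{7/6}$ |
| $(\frac1{C+1},\,\frac1C)$ | $m^2$ | $m^{3/2}$ | $m^{1+1/C}$ | $m^{1+1/(2C)}$ |

The lower bound for $R=1$ and pure privacy covers DPCA, DPCA-S and DPCA-M with any group size. Under pure privacy, a loss of $o(m^2/\epsilon)$ requires two concessions together. The provider must give up at least half of the optimum, and he must allow unit prices far above every unit bid.

The thresholds $m_0$ and $v_0$ in our proof are very large, so the lower bounds should be read asymptotically. Some condition on $v$ is necessary. By (15), a uniform price $z\in\Pi$ drawn with probability proportional to $1/z$ earns at least $OPT/(2+2\ln v)$ under ample supply, without reading any bid.

## 7 Conclusion

For fixed request and bid ranges, with the bid range sufficiently large, we have determined the exponent of $m$ in the additive loss of private unit pricing at every revenue fraction strictly between consecutive reciprocals of integers. Under pure privacy, the quadratic loss of DPCA is unavoidable within its price range at every constant fraction. With unrestricted prices, the exponent drops each time the fraction falls below $1/2,1/3,1/4,\dots$. Under ample supply, approximate privacy halves the excess of the exponent over 1.

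We have not determined the loss exactly at the jumps $c=1/C$ with unrestricted prices. The exact dependence on $q$ and $v$, and the approximate-privacy upper bound under binding supply, also remain open.
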